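# Complete Linkage for Euclidean k-Center Has Worst-Case Ratio $2^{d^{1/2+o(1)}}$ with Free Centers and $\Theta(d)$ with Discrete Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete linkage for $k$-center repeatedly merges the two clusters whose union has the least radius. If each center must be a point of its cluster, the resulting $k$-clustering of $n$ points is known to be an $O(k)$- and an $O(\log n)$-approximation in every metric space, and an $O(d)$-approximation in $\mathbb R^d$. We show that each of these three bounds is tight for Euclidean inputs. We then let the centers be arbitrary points of Euclidean space, so that the algorithm compares smallest enclosing balls. This makes its worst case much worse: we construct instances with ratio $2^{\Omega(\sqrt d/\log d)}$. We also prove an upper bound of $2^{O(\sqrt d\log d)}$ for the Euclidean norm, which improves the known bound of $2^{O(d)}$. In terms of $n$, the worst-case Euclidean ratio with free centers is $2^{(\log n)^{1/2+o(1)}}$. All our bounds hold however ties are broken.

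**Keywords and phrases** Hierarchical clustering, complete linkage, minimax linkage, $k$-center, smallest enclosing ball

## 1 Introduction

In the *$k$-center* problem we split a finite point set $P$ into $k$ clusters so that the largest radius is as small as possible. For $P\subset\mathbb R^d$ there are two standard notions of radius. With *discrete centers*, a cluster is covered by a ball around one of its own points. With *free centers*, any ball may be used. The two radii differ by a factor of at most 2, so an approximation for one objective is also an approximation for the other.

When $k$ is not known in advance, one often computes a nested sequence of clusterings, one for each $k$. *Complete linkage* does so greedily. It begins with singletons and always joins a pair of clusters whose union is cheapest. Each notion of radius gives its own algorithm. The one for discrete centers is also called minimax linkage [7].

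Arutyunova, Großwendt, Röglin, Schmidt and Wargalla [2] analyze the discrete variant in general metric spaces. They prove upper bounds of $O(k)$ and $O(\log n)$, where $n=|P|$, and a lower bound of $k/2$ on a shortest-path metric. Their upper bounds use that, among more than $k$ centers, two lie in the same optimal cluster. This fails for free centers, which they exclude. We ask whether their bounds improve on Euclidean inputs, and what happens there when centers are free.

**Related work.** Dasgupta and Long [9] gave a lower bound of $\Omega(\log k)$ for complete linkage in general metrics, which [2] raised to $\Omega(k)$ for both radius and diameter. For the diameter, the upper bound $O(k^2)$ of [2] was lowered to $O(k^{1.59})$ in the journal version [3] and to $O(k^{1.30})$ by Dasgupta and Laber [8].

For norms on $\mathbb R^d$, Ackermann, Blömer, Kuntze and Sohler [1] proved ratios of $O(d+\log k)$ for discrete centers and $2^{O(d)}\log k$ for free centers. Großwendt and Röglin [11] removed the dependence on $k$, leaving $O(d)$ and $2^{O(d)}$. The known Euclidean lower bounds are far smaller. The bound in [1] is $\Omega(\sqrt{\log d})$, for discrete centers and for the diameter, and we know of no larger one for either notion of radius.

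**Our Results.** All results concern the Euclidean norm and hold for every way of breaking ties.

- For discrete centers we prove lower bounds of $k-\varepsilon$ (in high dimension), $\Omega(d)$ and $\Omega(\log n)$. By [2, 11], the worst-case ratio as a function of any one of these parameters is therefore $\Theta(k)$, $\Theta(d)$ or $\Theta(\log n)$, respectively.
- For free centers we prove lower bounds of $2^{\Omega(\sqrt d/\log d)}$ and $2^{\Omega(\sqrt{\log n/\log\log n})}$.
- For free centers we prove upper bounds of $2^{O(\sqrt d\log d)}$ and $2^{O(\sqrt{\log n\log\log n})}$.

The bounds for free centers leave gaps of $\log^2 d$ and $\log\log n$ in the exponent. They show that neither the $O(\log n)$ nor the $O(d)$ guarantee extends to free centers, even up to a polynomial. In particular, if the goal is to obtain small enclosing balls, merging by the discrete radius has a much better worst case than merging by the objective itself.

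**Techniques.** For the bound $k-\varepsilon$ we adapt the diagonally shifted components of [2]. Their shortcut edges form a forest, and a forest can be encoded by inner products. For the bound $\Omega(d)$ we use many slightly translated copies of one grid. Product instances already appear in [1, 9]. In ours, the translations lie in the coordinates of the grid, so joining two copies costs a term linear in the size of the clusters.

With free centers, a union is expensive if the centers of its two parts are far apart, even when the parts nearly touch. We take products of regular simplices and orient the simplices by an error-correcting code. Completing one batch of simplices then moves the centers of different products so far apart that the next batch can be twice as large. For $T$ doublings we need about $T^2$ simplices, which explains the square root in the exponent.

The upper bound shows that this quadratic cost is necessary. As in [2], we count the optimal clusters that the algorithm's clusters hit, but we follow the run backwards. Either clusters split quickly, so that their number grows, or many of them are long-lived. Long-lived clusters have distinguishable core-sets, and this lets us pass to a much smaller part of the instance.

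## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms have base 2, and $P\subset\mathbb R^d$ has $n$ points. For a finite nonempty set $C$ let
$$\operatorname{drad}(C)=\min_{z\in C}\max_{p\in C}\|p-z\|,\qquad \operatorname{rad}(C)=\min_{z\in\mathbb R^d}\max_{p\in C}\|p-z\|,$$
and let $c(C)$ be the center of the smallest enclosing ball of $C$. The cost of a cluster is $\operatorname{drad}$ for discrete centers and $\operatorname{rad}$ for free centers. The cost of a clustering is the largest cost of its clusters, and $\mathrm{opt}_k$ is the least cost of a $k$-clustering.

A *run* of complete linkage is a sequence $\mathcal C_n,\dots,\mathcal C_1$ of clusterings. It starts with singletons, and $\mathcal C_{i-1}$ results from $\mathcal C_i$ by merging a pair whose union has minimum cost. Ties may be resolved arbitrarily.

We use the following standard facts.

▶ **Lemma 1.** *Let $A,B,C$ be finite nonempty sets.*

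1. *For every $z$ we have $\max_{p\in C}\|p-z\|^2\ge\operatorname{rad}(C)^2+\|z-c(C)\|^2$. Moreover, $c(C)$ lies in the convex hull of $C$.*
2. $\operatorname{rad}(A\cup B)^2\ge\frac12\operatorname{rad}(A)^2+\frac12\operatorname{rad}(B)^2+\frac14\|c(A)-c(B)\|^2$.
3. $\operatorname{rad}(A\times B)^2=\operatorname{rad}(A)^2+\operatorname{rad}(B)^2$ *and* $c(A\times B)=(c(A),c(B))$.
4. *A map into a Euclidean space that changes all distances in $C$ by factors in $[1-\varepsilon,1+\varepsilon]$ changes $\operatorname{rad}(C)$ by a factor in the same interval.*

**Proof.** For a probability vector $\mu$ on $C$ with mean $\bar\mu$, we have
$$\sum_p\mu_p\|p-z\|^2=V(\mu)+\|z-\bar\mu\|^2,\quad\text{where }V(\mu)=\tfrac12\sum_{p,q}\mu_p\mu_q\|p-q\|^2 .$$
Taking $z=c(C)$ gives $V(\mu)\le\operatorname{rad}(C)^2$. The point $c(C)$ is a convex combination of the points at distance exactly $\operatorname{rad}(C)$ from it, since otherwise a small step towards a separating hyperplane would shrink the ball. For this combination $V(\mu)=\operatorname{rad}(C)^2$, and the identity gives item 1. We also get $\operatorname{rad}(C)^2=\max_\mu V(\mu)$, which gives item 4. Averaging item 1 for $A$ and $B$ gives item 2. Item 3 holds because the maximum and the minimum can be taken separately in the two factors. ◀

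## 3 Lower Bounds for Discrete Centers

In this section the cost is $\operatorname{drad}$. We have not optimized the constant in the second bound.

▶ **Theorem 2.** *Consider complete linkage with discrete centers.*

1. *For every $k$ and $\varepsilon>0$ there is a finite Euclidean point set on which every run has $\operatorname{cost}(\mathcal C_k)\ge(k-\varepsilon)\,\mathrm{opt}_k>0$.*
2. *For every $m\ge1$ there is a set of $9^m$ points in $\mathbb R^{m+1}$ on which every run has $\operatorname{cost}(\mathcal C_k)\ge2^{-69}m\cdot\mathrm{opt}_k$ for $k=3^m$.*

In both constructions we control the run with the following criterion.

▶ **Lemma 3.** *Suppose that a run reaches a clustering $\mathcal A$ that refines a clustering $\mathcal B$. Suppose further that*
$$\max_{p\in A\cup A'}\|p-z\|>\operatorname{cost}(\mathcal B)$$
*for all $A,A'\in\mathcal A$ in different clusters of $\mathcal B$ and all $z\in A$. Then the run reaches $\mathcal B$.*

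**Proof.** Assume that the current clustering lies between $\mathcal A$ and $\mathcal B$ and that some $B\in\mathcal B$ is still split. Merging the part that contains an optimal center of $B$ with another part of $B$ costs at most $\operatorname{cost}(\mathcal B)$. A union of parts from different clusters of $\mathcal B$ contains, for each candidate center $z$, a pair $A\ni z$ and $A'$ as in the hypothesis. It therefore costs more, and the next merge stays inside a cluster of $\mathcal B$. ◀

### 3.1 A Lower Bound in Terms of k

Let $m$ be large. Put $\theta=(2m)^{-1/2}$, $L_j=\sqrt{j\theta}$ and $\delta_j=L_j-L_{j-1}$, so that $1\ge\delta_1>\dots>\delta_m>0$. The points are indexed by words $x\in\{-1,0,1\}^m\times\{1,\dots,k\}$. The *height* of a word is $h(x)=\sum_{i\le m}\delta_ix_i$. For $0\le j\le m$, the clustering $\mathcal A_j$ groups the words that agree after position $j$.

For each $1\le j\le m$ and each suffix $y$, we join $0^jy$ to $1^jy$ and to $(-1)^jy$ by *links of order $j$*. The heights at the ends of such a link differ by $L_j$. Each cluster of $\mathcal A_j$ consists of three clusters of $\mathcal A_{j-1}$, connected by two links of order $j$. Hence the links form a forest of maximum degree at most $2m$.

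Root each tree, take orthonormal vectors $e_x,e'_x$ for all words $x$, and set
$$\varphi(x)=e_x+\theta\sum_{x'\text{ child of }x}e_{x'}+\beta_xe'_x .$$
Since $2m\theta^2=1$, we can choose $\beta_x$ so that $\|\varphi(x)\|^2=2$. For distinct words, $\langle\varphi(x),\varphi(x')\rangle$ is $\theta$ if they are linked and $0$ otherwise. We identify $x$ with the point $(h(x),\varphi(x))$. For $x\ne x'$ this gives
$$\|x-x'\|^2=(h(x)-h(x'))^2+4-2\theta\cdot\mathbf 1[x,x'\text{ are linked}].$$
In particular, a link of order $j$ has squared length $4+(j-2)\theta$.

▶ **Lemma 4.** *Every run passes through $\mathcal A_0,\dots,\mathcal A_m$.*

**Proof.** We apply Lemma 3 to $\mathcal A_{j-1}$ and $\mathcal A_j$. Let $\tau=4+L_{j-1}^2=4+(j-1)\theta$.

First we show that $\operatorname{cost}(\mathcal A_j)^2<\tau$. Consider the center $z=0^jy$ and another word $x$ of its cluster. If $x$ begins with $(\pm1)^j$ or $(\pm1)^{j-1}0$, where all signs are equal, then it is joined to $z$ by a link of order at most $j$. So $\|x-z\|^2<\tau$. Otherwise $x_j=-1$ or $x_i\ne1$ for some $i<j$, and hence $\sum_{i\le j}\delta_i(1-x_i)>\delta_j$. This means $h(x)-h(z)<L_{j-1}$. By symmetry $|h(x)-h(z)|<L_{j-1}$, and again $\|x-z\|^2<\tau$.

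Now let $z$ be any word, and let $A'\in\mathcal A_{j-1}$ lie outside the cluster of $z$ in $\mathcal A_j$. The largest and smallest heights in $A'$ differ by $2L_{j-1}$, so some $x\in A'$ has $|h(x)-h(z)|\ge L_{j-1}$. If $x$ and $z$ are not linked, then $\|x-z\|^2\ge\tau$. If they are linked, the order is at least $j+1$, and the same inequality holds. ◀

**Proof of Theorem 2, item 1.** By Lemma 4 we have $\mathcal C_k=\mathcal A_m$. Its cost is at least $L:=L_m=(m/2)^{1/4}$, since every cluster contains the heights $L$ and $-L$.

Split $[-L,L]$ into $k$ equal intervals and cluster the words by height. All values $\pm L_j$ occur as heights, so for large $m$ each interval contains a height within 1 of its midpoint. As $\|x-x'\|\le|h(x)-h(x')|+2$, we get $\mathrm{opt}_k\le L/k+3$. The quotient $L/(L/k+3)$ tends to $k$ as $m\to\infty$. ◀

### 3.2 A Lower Bound in Terms of the Dimension

Number the coordinates of $\mathbb R^{m+1}$ by $0,\dots,m$. Let $k=3^m$, and let $\lambda_j=m\,2^{-34m/j}$ for $1\le j\le m$. This sequence is strictly increasing. We first choose the translations.

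▶ **Lemma 5.** *There is a set $W\subset[0,1]^{m+1}$ of $k$ points with distinct coordinates $w_0$ such that, for all distinct $w,w'\in W$ and all $1\le j\le m$,*
$$\tfrac12(w_0-w'_0)^2+\sum_{1\le i<j}\lambda_i|w_i-w'_i|>\lambda_j^2 .$$

**Proof.** Give the points the values $1/k,2/k,\dots,1$ in coordinate 0. This settles $j\le5$, because then $\lambda_j\le m2^{-6.8m}<3^{-m}/\sqrt2$.

For $j\ge6$ let $\ell=\lfloor j/3\rfloor\ge j/4$ and $u=m/j\ge1$. For $j-\ell\le i<j$ we have $\lambda_i\ge m2^{-51u}$, while $\lambda_j^2=m^22^{-68u}$. It therefore suffices that
$$\sum_{i=j-\ell}^{j-1}|w_i-w'_i|>m2^{-17u}.$$
For fixed $w'$ and $j$, the vectors $(w_1,\dots,w_m)\in[0,1]^m$ that violate this have volume at most
$$\frac{(2m2^{-17u})^\ell}{\ell!}\le\big(8eu\,2^{-17u}\big)^\ell\le2^{-12u\ell}\le8^{-m}.$$
Choose the points one at a time. The excluded volume is always at most $m3^m8^{-m}<1$, so a choice exists. ◀

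**Proof of Theorem 2, item 2.** Let $Y=\{0\}\times\prod_{i=1}^m\{-\lambda_i,0,\lambda_i\}$ and $P=W+Y$. The $k$ sets $W+y$ with $y\in Y$ partition $P$, so $\mathrm{opt}_k\le\sqrt{m+1}\le\sqrt{2m}$.

Let $\mathcal A_j$ group the points $w+y$ that have the same $w$ and the same $y_{j+1},\dots,y_m$. Each such cluster is a grid that contains its center of symmetry. Its cost is $R_j=(\sum_{i\le j}\lambda_i^2)^{1/2}$. We check the hypothesis of Lemma 3 for $\mathcal A_{j-1}$ and $\mathcal A_j$.

For a cluster $A\in\mathcal A_{j-1}$ with parameters $w,y_j,\dots,y_m$ and any point $z$,
$$\max_{p\in A}\|p-z\|^2=(z_0-w_0)^2+\sum_{1\le i<j}(\lambda_i+|z_i-w_i|)^2+\sum_{i\ge j}(z_i-w_i-y_i)^2. \tag{1}$$
Let $z\in A$, and let $A'\in\mathcal A_{j-1}$, with parameters $w',y'_j,\dots,y'_m$, lie in another cluster of $\mathcal A_j$. If $w=w'$, then $y_i\ne y'_i$ for some $i>j$. So (1) for $A'$ is at least $R_{j-1}^2+\lambda_{j+1}^2>R_j^2$. If $w\ne w'$, the average of (1) for $A$ and $A'$ is at least
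$$R_{j-1}^2+\tfrac12(w_0-w'_0)^2+\sum_{1\le i<j}\lambda_i|w_i-w'_i|,$$
which exceeds $R_j^2$ by Lemma 5.

Thus $\mathcal C_k=\mathcal A_m$. Since $\lambda_j\ge2^{-68}m$ for $j\ge m/2$, its cost is $R_m\ge2^{-68}m\sqrt{m/2}\ge2^{-69}m\cdot\mathrm{opt}_k$. ◀

## 4 A Lower Bound for Free Centers

From now on the cost is $\operatorname{rad}$.

▶ **Theorem 6.** *For every integer $T\ge2$ there are a number $k$ and a set of $2^{O(T^2\log T)}$ points in Euclidean space of dimension $O(T^2\log^2T)$ on which every run of complete linkage with free centers has*
$$\operatorname{cost}(\mathcal C_k)\ge\tfrac17\,2^T\,\mathrm{opt}_k>0.$$
*Hence the worst-case ratio is $2^{\Omega(\sqrt d/\log d)}$ in $\mathbb R^d$, and $2^{\Omega(\sqrt{\log n/\log\log n})}$ on at most $n$ points.*

We first build a set $Q$ in a larger dimension and then fold it into the stated dimension. Let
$$s=12T,\qquad m=\lceil\log s\rceil,\qquad r=128s,\qquad D=rsm,\qquad k=2^{D/6}=2^{2mrT}.$$
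By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}\le1/k$ of $\{-1,1\}^D$. Gilbert's greedy argument [10] therefore gives a set $W\subset\{-1,1\}^D$ of $k$ words, any two of which differ in at least $D/4$ positions.

Divide the $D$ positions into $r$ *groups*, and each group into $s$ *slots* of $m$ positions. Let $u_{j,i}(w)$ be the vector that equals $w/\sqrt m$ on slot $i$ of group $j$ and is zero elsewhere. For fixed $w$ these vectors are orthonormal.

The set $Q$ lies in $(\mathbb R^D)^{T+1}$. We call the copies of $\mathbb R^D$ *blocks* and number them $0,\dots,T$. For $1\le\tau\le T$ and $1\le j\le r$, we refer to group $j$ of block $\tau$ as *factor* $g=(\tau-1)r+j$. In this factor we place the simplex
$$S_g(w)=\{\lambda_gu_{j,i}(w)\mid1\le i\le s\},\qquad\text{where }\lambda_g=2^{g/r}.$$
In block 0 we place the singleton $S_0(w)=\{6w/\sqrt D\}$. With $G=rT$, let
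$$Q=\bigcup_{w\in W}S_0(w)\times S_1(w)\times\dots\times S_G(w).$$

Let $\mathcal A_g$ group the points that have the same $w$ and agree in all factors after $g$. Then $\mathcal A_0$ consists of singletons, and $\mathcal A_G$ has $k$ clusters. Any $q$ vertices of $S_g(w)$ have their centroid as center and have squared radius $(1-1/q)\lambda_g^2$. By Lemma 1(3), the clusters of $\mathcal A_g$ have squared radius $R_g^2=(1-1/s)\sum_{1\le i\le g}\lambda_i^2$.

Fix $1\le g\le G$. In a clustering between $\mathcal A_{g-1}$ and $\mathcal A_g$, every cluster has the form
$$A(w,U,y)=S_0(w)\times\dots\times S_{g-1}(w)\times U\times\{y\},$$
where $\emptyset\ne U\subseteq S_g(w)$ and $y$ specifies one vertex in each later factor. The code keeps the centers of these clusters apart.

▶ **Lemma 7.** *If $w\ne w'$, then the centers of $A(w,U,y)$ and $A(w',U',y')$ have squared distance at least $8\lambda_g^2$.*

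**Proof.** If $g\le r$, block 0 contributes at least $\frac{36}{D}\cdot4\cdot\frac D4=36\ge8\lambda_g^2$.

Otherwise consider the block before the one that contains factor $g$. Each factor $i$ in it has $\lambda_i\ge\lambda_g/4$. On the positions of factor $i$, the two centers equal $\lambda_iw/(s\sqrt m)$ and $\lambda_iw'/(s\sqrt m)$. This block therefore contributes at least
$$\frac D4\cdot\frac{4}{s^2m}\cdot\frac{\lambda_g^2}{16}=\frac{r}{16s}\lambda_g^2=8\lambda_g^2 .\qquad◀$$

Blocks of very different scales can share coordinates, as in Assouad's embedding [4]. Let $\varepsilon=1/(20r^2)$ and $h=\lceil\log(320r^3)\rceil$. Let $\Phi:(\mathbb R^D)^{T+1}\to(\mathbb R^D)^h$ be the linear map that adds up blocks whose indices are congruent modulo $h$.

▶ **Lemma 8.** *The map $\Phi$ changes every distance in $Q$ by a factor in $[1-\varepsilon,1+\varepsilon]$.*

**Proof.** Let $v=(v_0,\dots,v_T)$ be the difference of two distinct points, and let $\tau$ be the last index with $v_\tau\ne0$. The map $\Phi$ is an isometry on any $h$ consecutive blocks, so we may assume $\tau\ge h$.

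The coordinates of points in factor $g$ belong to $\{0,\pm\lambda_g/\sqrt m\}$. Hence $\|v\|\ge2^{\tau-1}/\sqrt m$. Every block satisfies $\|v_\sigma\|\le2^{\sigma+1}\sqrt r$, including block 0, since $6\le\sqrt r$. Using $m\le r$, we obtain
$$\eta:=\sum_{\sigma\le\tau-h}\|v_\sigma\|\le4\sqrt r\,2^{\tau-h}\le8r\,2^{-h}\|v\|\le\tfrac\varepsilon2\|v\| .$$
Both $\|v\|$ and $\|\Phi v\|$ are within $\eta$ of the norm of $(v_{\tau-h+1},\dots,v_\tau)$. So they differ by at most $\varepsilon\|v\|$. ◀

Our instance is $P=\Phi(Q)$.

▶ **Lemma 9.** *Every run on $P$ passes through the images of $\mathcal A_0,\dots,\mathcal A_G$.*

**Proof.** Suppose that the run has reached the image of $\mathcal A_{g-1}$. We compute radii in $Q$. For two clusters $A=A(w,U,y)$ and $A'=A(w',U',y')$, define the *excess* of their merge as
$$E=\big(\operatorname{rad}(A\cup A')^2-R_{g-1}^2\big)/\lambda_g^2 .$$
There are three kinds of merges.

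**Case 1:** $w=w'$ and $y=y'$. Then $E=1-1/(|U|+|U'|)<1$. This is $1/2$ if $|U|=|U'|=1$ and at least $2/3$ otherwise.

**Case 2:** $w\ne w'$. Lemma 1(2) and Lemma 7 give $E\ge2$.

**Case 3:** $w=w'$ and $y\ne y'$. Then $\|y-y'\|^2\ge2\lambda_{g+1}^2\ge2(1+1/r)\lambda_g^2$, because $4^{1/r}\ge1+1/r$. Lemma 1(2) gives
$$E\ge\frac12\Big(1-\frac1{|U|}\Big)+\frac12\Big(1-\frac1{|U'|}\Big)+\frac12+\frac1{2r}.$$
This is always at least $\frac12+\frac1{2r}$. It is at least $1+\frac1{2r}$ if $|U|,|U'|\ge2$.

Next we check that a gap of $1/(2r)$ survives the folding. A merge of excess at most 1 has squared radius at most $\sum_{i\le g}\lambda_i^2\le(r+1)\lambda_g^2\le2r\lambda_g^2$. If a second merge has an excess that is larger by at least $1/(2r)$, its squared radius is larger by a factor of at least
$$1+\frac1{4r^2}=1+5\varepsilon>\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$
By Lemma 8 and Lemma 1(4), the second merge is strictly more expensive in $P$ as well.

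Consequently, the run performs merges of Case 1 with $|U|=|U'|=1$ for as long as one is available. Since $s$ is even, all clusters have $|U|=2$ at the end of this stage. From then on, merges of Case 1 have excess below 1, and all others have excess at least $1+\frac1{2r}$. So the run performs merges of Case 1 until none is left. At that point it has reached the image of $\mathcal A_g$. ◀

**Proof of Theorem 6.** By Lemma 9,
$$\operatorname{cost}(\mathcal C_k)\ge(1-\varepsilon)R_G\ge(1-\varepsilon)\sqrt{1-1/s}\;2^T.$$
In each of the factors $1,\dots,G$, the points of $Q$ take at most $s2^m\le2^{2m}$ values. So $Q$ has at most $2^{2mG}=k$ different projections onto blocks $1,\dots,T$. Points with the same projection lie in a ball of radius 6, which gives $\mathrm{opt}_k\le6(1+\varepsilon)$. The ratio is thus at least $2^T/7$.

The dimension is $hD=O(T^2\log^2T)$, and the number of points is $ks^G=2^{O(T^2\log T)}$. ◀

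## 5 An Upper Bound for Free Centers

We now show that the square roots in Theorem 6 cannot be replaced by a larger power.

▶ **Theorem 10.** *Let $P$ consist of $n\ge4$ points in Euclidean $\mathbb R^d$, where $d\ge2$. For all $1\le k\le n$, every run of complete linkage with free centers satisfies*
$$\operatorname{cost}(\mathcal C_k)\le\min\Big\{2^{O(\sqrt d\log d)},\ 2^{O(\sqrt{\log n\log\log n})}\Big\}\cdot\mathrm{opt}_k .$$

The case $k=n$ is trivial. Fix $k<n$, a run and an optimal $k$-clustering, and scale so that $\mathrm{opt}_k=1$. Following [2, 11], let $\mathcal H_t$ be the last clustering of the run whose cost is at most $t$. Since $\operatorname{rad}$ is monotone under inclusion, the following holds.

- Every cluster of $\mathcal H_t$ has radius at most $t$.
- The union of any two clusters of $\mathcal H_t$ has radius greater than $t$.
- For $t'\le t$, the clustering $\mathcal H_{t'}$ refines $\mathcal H_t$.

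A *family at level $t$* is a nonempty set $\mathcal S\subseteq\mathcal H_t$. We write $\kappa(\mathcal S)$ for the number of optimal clusters hit by its members, and we call $\rho(\mathcal S)=|\mathcal S|/\kappa(\mathcal S)$ its *load*. If $\operatorname{cost}(\mathcal C_k)>t$, then $\mathcal H_t$ has load greater than 1.

The *pieces* of $\mathcal S$ at level $t'\le t$ are the clusters of $\mathcal H_{t'}$ contained in members of $\mathcal S$. A member that is not itself in $\mathcal H_{t'}$ has at least two pieces. So the number of pieces is at least
$$2|\mathcal S|-|\mathcal S\cap\mathcal H_{t'}|. \tag{2}$$
A *descendant* of $\mathcal S$ is a nonempty set of its pieces at one level. Passing to a descendant never increases $\kappa$. We call $\mathcal S$ *$X$-bounded* if each of its descendants at a level $t'\ge1$ has at most $2^X$ members. Descendants inherit this property, and every family is $(\log n)$-bounded.

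The proof has two parts. In the first we find an $O(d\log d)$-bounded family of load greater than 1. In the second, which does not use the dimension, we bound the level of an $X$-bounded family of load greater than 1.

### Part 1: A bounded family of large load

The first lemma increases the load by a constant factor, even if it is barely above 1. It plays the role of Großwendt and Röglin's analysis of the last $k$ merges [11].

▶ **Lemma 11.** *A family $\mathcal S$ at level $t\ge8$ with $\rho(\mathcal S)>1$ has a descendant at level $t/4$ of load at least $\frac43\rho(\mathcal S)$.*

**Proof.** If some optimal cluster is hit by exactly one member, delete that member. This lowers $|\mathcal S|$ by one and $\kappa(\mathcal S)$ by at least one. As $|\mathcal S|>\kappa(\mathcal S)\ge1$, the family stays nonempty and its load does not decrease. Repeating this, we may assume that every member shares an optimal cluster with another member.

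Call a member *small* if it belongs to $\mathcal H_{t/4}$ and *large* otherwise. Let there be $N_1$ small and $N_2$ large members. No piece $B$ at level $t/4$ shares optimal clusters with two different small members, where $B$ itself may be one of the two. Otherwise both would lie within distance $t/4+2+t/2\le t$ of $c(B)$, which is impossible for two clusters of $\mathcal H_t$.

Assign to each small member a piece of another member with which it shares an optimal cluster. By the previous paragraph, the assigned pieces are distinct and belong to large members. The large members therefore have at least $\max\{N_1,2N_2\}\ge\frac13N_1+\frac43N_2$ pieces. In total there are at least $\frac43(N_1+N_2)$ pieces. ◀

The next lemma is a local form of the volume argument of Ackermann et al. [1].

▶ **Lemma 12.** *For $R\ge1$ and $t>0$, a ball of radius $Rt$ contains fewer than $2(8Rd)^d$ clusters of $\mathcal H_t$.*

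**Proof.** Let $M=(8Rd)^d$ and $\delta_i=(2/3)^{i/d}/(4d)$. Set $t_0=t$ and $t_{i+1}=t_i-\delta_it$. Since $(2/3)^{1/d}\le1-\frac1{3d}$, we have $\sum_{i\ge0}\delta_i\le3/4$, so all $t_i$ are positive. Let $N_i$ be the number of clusters of $\mathcal H_{t_i}$ contained in the ball.

Two of these clusters that also belong to $\mathcal H_{t_{i+1}}$ have centers more than $2\delta_it$ apart. Otherwise the ball of radius $t_i$ around the midpoint of the centers would cover both. All these centers lie in the given ball, so by comparing volumes there are at most $(2R/\delta_i)^d=M(3/2)^i$ of them.

By (2), we get $N_{i+1}\ge2N_i-M(3/2)^i$. If $N_0\ge2M$, induction gives $N_i\ge2M(3/2)^i$ for all $i$. This contradicts $N_i\le n$. ◀

▶ **Corollary 13.** *If $\operatorname{cost}(\mathcal C_k)>t\ge8$, then there is an $O(d\log d)$-bounded family at level $t/4$ with load greater than 1.*

**Proof.** Lemma 11 gives a family of load at least $4/3$ at level $t'=t/4\ge2$. For a member $A$, let $\hat A$ be the union of the optimal clusters it hits. This set has diameter at most $2t'+4\le4t'$.

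A uniformly shifted grid of side $32dt'$ cuts $\hat A$ with probability at most $1/8$. Fix a shift for which at least $7/8$ of these sets are uncut, and group the corresponding members by grid cell. Different groups hit disjoint sets of optimal clusters, so some group $\mathcal S$ has load at least $7/6$.

A cell lies in a ball of radius $16d^{3/2}t'$. Hence Lemma 12 gives $\kappa(\mathcal S)<|\mathcal S|<2(128d^{5/2})^d$. At any level $t''\ge1$, the clusters that hit a fixed optimal cluster lie in a ball of radius $1+2t''\le3t''$. There are fewer than $2(24d)^d$ of them. So a descendant of $\mathcal S$ at such a level has at most $\kappa(\mathcal S)\cdot2(24d)^d=2^{O(d\log d)}$ members. ◀

### Part 2: The level of a bounded family

The Euclidean norm enters through core-sets. The first claim of the next lemma is due to Bădoiu and Clarkson [6]. We include their argument in the form we need.

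▶ **Lemma 14.** *Let $s\ge4$ be an integer, $\varepsilon=4/s$ and $t>0$. Every finite set $C$ of radius at most $t$ has a subset $K(C)$ of at most $s$ points such that all of $C$ is within distance $(1+\varepsilon)t$ of $c(K(C))$. If $C,C'$ are two such sets, and $K(C),K(C')$ have Hausdorff distance at most $\varepsilon^2t/3$, then $\operatorname{rad}(C\cup C')\le(1+2\varepsilon)t$.*

**Proof.** Scale so that $t=1$. Start with a single point $K\subseteq C$. While some point of $C$ is farther than $1+\varepsilon$ from $c(K)$, add it to $K$. The quantity $f=1+\varepsilon-\operatorname{rad}(K)$ always lies in $[\varepsilon,2]$.

Consider one step from $K$ to $K^+$, with new value $f^+$. The added point is within $\operatorname{rad}(K^+)$ of the new center, so the center moves by at least $f^+$. By Lemma 1(1),
$$2(f-f^+)\ge\operatorname{rad}(K^+)^2-\operatorname{rad}(K)^2\ge(f^+)^2 .$$
It follows that $1/f^+-1/f\ge1/(2+f^+)\ge1/4$. As $1/f\in[1/2,s/4]$, there are at most $s-2$ steps.

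For the second claim write $K=K(C)$, $K'=K(C')$ and $\gamma=\varepsilon^2/3$. We may assume $\operatorname{rad}(K')\le\operatorname{rad}(K)$. Then $K$ lies within $\operatorname{rad}(K)+\gamma$ of $c(K')$. Lemma 1(1) yields $\|c(K)-c(K')\|^2\le2\gamma+\gamma^2\le\varepsilon^2$. So $C\cup C'$ lies within $1+2\varepsilon$ of $c(K')$. ◀

If many clusters stay unchanged over a range of levels, their core-sets must be spread out. This allows us to reduce $\kappa$ while losing only a constant factor in load.

▶ **Lemma 15.** *Let $s\ge4$ be an integer and $X\ge1$. Let $\mathcal S$ be a family at level $t$ with $N\le2^X$ members, all of which also belong to $\mathcal H_{(1+8/s)t}$. Suppose that $t'=t/(5s^2X)\ge1$. Then $\mathcal S$ has a descendant $\mathcal S'$ at level $t'$ with*
$$\rho(\mathcal S')\ge\rho(\mathcal S)/4\qquad\text{and}\qquad\kappa(\mathcal S')\le8sN^{-1/s}\kappa(\mathcal S).$$

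**Proof.** Take core-sets $K(A)$ for $A\in\mathcal S$ from Lemma 14. Put $\eta=4t/(3s^2)$, so that $4\eta=\varepsilon^2t/3$, and put $\theta=sN(2/N)^{1/s}$. Call a point of $P$ *heavy* if more than $\theta$ of the core-sets have a point within distance $\eta$ of it, and *light* otherwise.

Let $Z$ be a maximal set of heavy points with pairwise distances greater than $2\eta$. The balls of radius $\eta$ around them are disjoint, and there are at most $sN$ core-set points. Hence $|Z|\le sN/\theta=(N/2)^{1/s}$.

Suppose that $K(A)$ consists only of heavy points. List it as an $s$-tuple, with repetitions if necessary, and round each entry to a point of $Z$ within distance $2\eta$. Two members with the same rounded tuple would have core-sets at Hausdorff distance at most $4\eta$. By Lemma 14 their union would have radius at most $(1+8/s)t$, contrary to the hypothesis. So at most $|Z|^s\le N/2$ members have only heavy core-set points.

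In each of the other members, mark one light core-set point and take the piece at level $t'$ that contains it. This gives at least $N/2$ pieces. Join two of them by an edge if they hit a common optimal cluster. The marked points of adjacent pieces are at distance at most $4t'+2\le6t'$.

We split this graph by region growing [5]. Pick a root in the remaining graph, and let $V_i$ be the set of remaining vertices within $i$ steps of it. Take the least $i\ge0$ with $|V_{i+1}|\le2|V_i|$. Then $2^i\le|V_i|\le N$, so $i\le X$. Keep $V_i$ as a group, remove $V_{i+1}$ from the graph, and repeat.

The groups together contain at least $N/4$ pieces, and different groups hit disjoint sets of optimal clusters. Hence some group $\mathcal S'$ has load at least $N/(4\kappa(\mathcal S))$. Its marked points belong to different core-sets and lie within $6t'X\le\eta$ of the marked point of its root. That point is light, so $|\mathcal S'|\le\theta$. Therefore
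$$\kappa(\mathcal S')=\frac{|\mathcal S'|}{\rho(\mathcal S')}\le\frac{4\theta\kappa(\mathcal S)}N\le8sN^{-1/s}\kappa(\mathcal S).\qquad◀$$

▶ **Proposition 16.** *Let $X\ge2$. If there is an $X$-bounded family of load greater than 1 at level $t\ge1$, then $\log t=O(\sqrt{X\log X})$.*

**Proof.** Increasing $X$ weakens the hypothesis, so we may assume that $X$ exceeds a sufficiently large absolute constant. Let $L=\log X$. For the current family $\mathcal S$, write
$$a=\log\rho(\mathcal S),\qquad b=\log\kappa(\mathcal S),\qquad x=a+b=\log|\mathcal S|\le X .$$

We claim the following. If $a\ge\sqrt X$ and $\mathcal S$ has level $t_0\ge X^{39}$, then it has a descendant at level at least $t_0/X^{38}$ whose parameters $a',b'$ satisfy one of two conditions:

- **(i)** $a'\ge a+\sqrt{xL}$ and $b'\le b$;
- **(ii)** $a'\ge a$ and $b'\le b-\frac14\sqrt{xL}$.

To prove the claim, let $s=\lceil\sqrt{x/L}\rceil$ and $\ell=\lceil2sL\rceil$. Since $\sqrt X\le x\le X$ and $X$ is large, we have $4\le s\le2\sqrt{x/L}\le\sqrt X$. For $0\le i\le\ell$, let $\mathcal S_i$ consist of all pieces of $\mathcal S$ at level $t_i=t_0(1+8/s)^{-i}$. As $\ell\le3sL$, we have $t_\ell\ge t_0e^{-24L}\ge t_0/X^{35}$.

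**Case 1:** $|\mathcal S_i\cap\mathcal S_{i+1}|<|\mathcal S_i|/2$ for all $i<\ell$. By (2), we have $|\mathcal S_\ell|\ge(3/2)^\ell|\mathcal S|\ge2^{sL}|\mathcal S|$. So $\mathcal S_\ell$ satisfies (i).

**Case 2:** For some $i<\ell$, the family $\mathcal S_i\cap\mathcal S_{i+1}$ has at least $|\mathcal S_i|/2\ge2^{x-1}$ members. Its load is at least $\rho(\mathcal S)/2$. Applying Lemma 15 to it at level $t_{i+1}$, we obtain a descendant $\mathcal S'$ of load at least $\rho(\mathcal S)/8>1$ with
$$\log\kappa(\mathcal S')\le b+\log(8s)-\frac{x-1}s\le b-\tfrac14\sqrt{xL}.$$
The last inequality holds for large $X$, because $x/s\ge\frac12\sqrt{xL}$, while $\sqrt{xL}\ge X^{1/4}$ and $\log(8s)=O(\log X)$. Eight applications of Lemma 11 restore the load, since $(4/3)^8>8$. The resulting family satisfies (ii). The level has dropped by a factor of at most $X^{35}\cdot5s^2X\cdot4^8\le X^{38}$. In particular, all levels used are at least $X$, so both lemmas apply. This proves the claim.

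Call one application of the claim a *round*, and consider the potential $\Psi=\sqrt a-\sqrt b\in[-\sqrt X,\sqrt X]$. Under (i), using $L\le a\le x$, the potential grows by at least
$$\sqrt{a+\sqrt{aL}}-\sqrt a\ge\sqrt L/3.$$
Under (ii), using $b\le x$, it grows by at least $(b-b')/(2\sqrt b)\ge\sqrt L/8$. So at most $16\sqrt{X/L}$ consecutive rounds are possible.

Now suppose that
$$t>4^{\lceil3\sqrt X\rceil}\cdot X^{39(16\sqrt{X/L}+1)}.$$
Starting from the given family, $\lceil3\sqrt X\rceil$ applications of Lemma 11 yield a descendant with $a\ge\sqrt X$. Rounds never decrease $a$, and the remaining level permits more than $16\sqrt{X/L}$ of them. This is a contradiction. Hence $\log t=O(\sqrt{XL})$. ◀

**Proof of Theorem 10.** We may assume $\operatorname{cost}(\mathcal C_k)\ge16$. Let $t=\operatorname{cost}(\mathcal C_k)/2$. The family $\mathcal H_t$ has load greater than 1 and is $(\log n)$-bounded. Proposition 16 gives $\log t=O(\sqrt{\log n\log\log n})$. Applying the proposition to the family from Corollary 13, with $X=O(d\log d)$, gives $\log(t/4)=O(\sqrt d\log d)$. ◀

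## References

1. M. R. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 69(1):184–215, 2014.
2. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. In *APPROX/RANDOM*, LIPIcs 207, pages 18:1–18:22, 2021.
3. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. *Machine Learning*, 113, 2024.
4. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.
5. B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.
6. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, pages 801–802, 2003.
7. J. Bien and R. Tibshirani. Hierarchical clustering with prototypes via minimax linkage. *J. Am. Stat. Assoc.*, 106(495):1075–1084, 2011.
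8. S. Dasgupta and E. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomerative clustering. In *ICML*, 2024. arXiv:2405.00937.
9. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70(4):555–569, 2005.
10. E. N. Gilbert. A comparison of signalling alphabets. *Bell Syst. Tech. J.*, 31(3):504–522, 1952.
11. A. Großwendt and H. Röglin. Improved analysis of complete-linkage clustering. *Algorithmica*, 78(4):1131–1150, 2017.
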